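# A Globally Convergent Newton Method of Optimal Complexity for Strongly Monotone Variational Inequalities with Unknown Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taji showed that a line search on the regularized gap function makes Newton's method globally and quadratically convergent for strongly monotone variational inequalities on any closed convex set. That method needs a lower estimate of the monotonicity modulus $\mu$, and its analysis does not bound the number of steps. For continuously differentiable strongly monotone problems, we give a Newton method that uses no problem constant and eventually takes only full Newton steps. For every modulus of continuity of the Jacobian, every initial distance bound $D$ and every accuracy $\varepsilon\le D/9$, it solves $O(1+K)$ linearized problems, where $K$ is an explicit integral. When the dimension is unrestricted, every deterministic method needs this many evaluations in the worst case, up to an absolute factor. If the Jacobian is $L$-Lipschitz and $LD\ge\mu\ge16L\varepsilon$, then $K$ has order $(LD/\mu)^{2/5}+\log\log(\mu/(L\varepsilon))$. For a Lipschitz Jacobian, the cubic estimate of the gap function at the Newton point also improves to a sharp quartic one. With an additive logarithmic term, the upper bound extends to monotone problems with a unique solution and a global linear error bound.

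**Keywords:** Nonlinear programming, variational inequality, Newton's method, regularized gap function, oracle complexity

## 1. Introduction

Given a nonempty closed convex set $S\subset\Re^n$ and a continuously differentiable mapping $F$, we seek $x^*\in S$ with

$$\langle F(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in S.\tag{1.1}$$

Write $J(x)=\nabla F(x)^T$ for the Jacobian. A Newton step replaces $x\in S$ by a point $\bar x\in S$ satisfying

$$\langle F(x)+J(x)(\bar x-x),v-\bar x\rangle\ge0\quad\text{for all }v\in S.\tag{1.2}$$

For $F$ strongly monotone with modulus $\mu$, Taji, Fukushima and Ibaraki [13] globalized this iteration by a line search on the regularized gap function $f$ of Fukushima [5]. Taji [12] proved that $f(\bar x)=O(\|x-x^*\|^3)$ when the Newton iteration is locally quadratic. He deduced that the globalized method is quadratically convergent without polyhedrality or strict complementarity. The matrix $G$ that defines $f$ must satisfy $\|G\|<2\mu$, and the need to know $\mu$ is left there as an unresolved issue. Other globalizations, such as [11], avoid this need and give asymptotic rates.

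Later work counts steps. Let $J$ be $L$-Lipschitz and let $D$ bound the initial distance to $x^*$. For strongly monotone problems, bounds of order $(LD/\mu)^{2/3}$ plus a doubly logarithmic accuracy term appear in [7, 10]. For monotone problems, the exponent $2/3$ of [9] was recently reduced to $2/5$. H. Zhang et al. [14] obtained this up to logarithms, together with a lower bound. X. Zhang et al. [16] removed the logarithms, using parameters that depend on $L$ and $D$. Jiang and Yoon [8] gave an anchored method with a relative error test and a bisection line search. For strongly monotone problems, the order $(LD/\mu)^{2/5}$ is reported, up to logarithms, in [15, Section 3.3]. When $L,\mu,D$ are known, restarting [16] and then switching to (1.2) gives the upper bound $(LD/\mu)^{2/5}$ plus a doubly logarithmic term.

Here we treat the whole class of continuously differentiable strongly monotone problems, with no constant known. Let $\omega$ be a modulus of continuity of $J$ (Definition 2.1). Define $\tau(\rho)>0$ and $K$ by

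$$\omega\!\left(\frac{\rho}{(1+\tau(\rho))^{3/2}}\right)=\mu\,\tau(\rho),\qquad K(\varepsilon,D)=\int_\varepsilon^D\frac{d\rho}{\rho\,\log(1+1/\tau(\rho))}.\tag{1.3}$$

For $\varepsilon\le D/9$, we show that the deterministic worst-case complexity of reaching $\|x-x^*\|\le\varepsilon$, in unrestricted dimension, is $1+K(\varepsilon,D)$ up to absolute factors. The formula covers both the global and the superlinear phase. One method attains it for all $\mu,\omega,D,\varepsilon$ at once, and this method eventually coincides with (1.2).

Several ingredients are borrowed. Anchoring goes back to Halpern [6] and was analyzed for variational inequalities in [3]. Our trial step and its potential function are of the kind used in [8, 16], and the relative error test comes from [9, 11]. The lower bound builds on the resisting oracles and flat chains of [1, 14]. The new ingredients are:

- a dyadic subdivision whose rejected trials can be counted for any $\omega$;
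- a restart with two anchors that needs no estimate of $\mu$;
- a single chain that is hard at every scale.

Norms are Euclidean or spectral, $\mathrm{Proj}_S$ is the Euclidean projection, and $N_S$ is the normal cone. We put $S_r=\{x\in S:\|x-x^*\|\le r\}$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute factors.

## 2. Preliminaries

This section fixes the assumptions, relates the gap function to a computable residual, and states the method. Standard facts on monotone variational inequalities can be found in [4].

Put $A=F+N_S$. We assume throughout that $F$ is continuously differentiable on an open set containing $S$ and monotone on $S$, and that a solution $x^*$ satisfies

$$\mu\|x-x^*\|\le\|g\|\quad\text{for all }x\in S,\ g\in A(x)\tag{2.1}$$

with some $\mu>0$. The main case is that of a mapping strongly monotone on $S$ with modulus $\mu$. Then $x^*$ exists and (2.1) is automatic.

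Each affine map $v\mapsto J(x)v$ with $x\in S$ is monotone on $S$, and it is strongly monotone with modulus $\mu$ when $F$ is. This follows by differentiation at relative interior points of $S$ and by continuity at the others.

For a symmetric positive definite $G$, the regularized gap function is

$$f(x)=\max_{v\in S}\Big\{\langle F(x),x-v\rangle-\tfrac12\langle x-v,G(x-v)\rangle\Big\}.$$

If $g\in A(x)$, then $\langle F(x),x-v\rangle\le\langle g,x-v\rangle$ for $v\in S$. Maximizing over $\Re^n$ gives

$$f(x)\le\tfrac12\|G^{-1}\|\,\|g\|^2.\tag{2.2}$$

Thus $\|g\|$ controls $f$ for every $G$, and we use it to measure progress. Let

$$e(x,v)=F(v)-F(x)-J(x)(v-x).$$

If $\bar x$ solves (1.2), then $e(x,\bar x)\in A(\bar x)$.

**Definition 2.1** A *modulus* is a function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that, for $t>0$, $\omega(t)$ is positive and nondecreasing and $\omega(t)/t$ is nonincreasing. It is a *modulus of $J$ on $X$* if $\|J(x)-J(v)\|\le\omega(\|x-v\|)$ for all $x,v\in X$.

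A modulus is continuous on $(0,\infty)$ and satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. If $X$ is convex, then

$$\|e(x,v)\|\le\omega(\|v-x\|)\,\|v-x\|\quad\text{for all }x,v\in X.\tag{2.3}$$

On a compact convex set, $J$ always has a modulus with $\omega(0+)=0$, namely a positive concave majorant of its modulus of continuity.

When a Newton step fails, the method uses the following procedure.

**RUN$(c,b)$**, with an anchor $c\in S$ and a length $b>0$

The procedure keeps a state $(t,u,p)$, initially $(0,c,0)$, and a list of intervals, initially $[0,b],[b,2b],[2b,4b],\dots$. One *trial* consists of three steps.

**T1** Remove the first interval $[t,t']$ from the list. Put
$$a=t'-t,\quad\theta=a/t',\quad z=c-tp,\quad y=(1-\theta)u+\theta z,\quad\hat y=\mathrm{Proj}_S(y).$$

**T2** Find the unique $u'\in S$ with
$$\Big\langle F(\hat y)+J(\hat y)(u'-\hat y)+\frac{u'-y}{a}-(1-\theta)p,\ v-u'\Big\rangle\ge0\quad\text{for all }v\in S.$$
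Put $p'=(1-\theta)p-(u'-y)/a+e(\hat y,u')$.

**T3** If $a\|e(\hat y,u')\|\le\frac12\|u'-y\|$, *accept* and change the state to $(t',u',p')$. Otherwise *reject*, keep the state, and place the two halves of $[t,t']$, in order, at the front of the list.

Every trial gives $p'\in A(u')$. The complete method is as follows.

**ANEW**

**Step 0** Choose $x^0\in S$. Put $g^0=F(x^0)$ and $k=0$.

**Step 1** If $g^k=0$, stop. Find a solution $\bar x^k$ of (1.2) at $x=x^k$ and put $e^k=e(x^k,\bar x^k)$. If there is no solution, go to Step 3.

**Step 2** If $\|e^k\|\le\frac12\|g^k\|$, put $(x^{k+1},g^{k+1})=(\bar x^k,e^k)$ and go to Step 4.

**Step 3** Start a *fresh run* RUN$(x^k,b_k)$. At the first visit to this step, also start the *persistent run* RUN$(x^0,b_k)$. At later visits, resume the persistent run where it was interrupted. Perform single trials of the two runs alternately, the fresh run first, until a trial gives $\|p'\|\le\frac12\|g^k\|$. Put $(x^{k+1},g^{k+1})=(u',p')$.

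**Step 4** Increase $k$ by one and go to Step 1.

The length $b_k$ is chosen by one of two rules.

- **Rule A**, for strongly monotone $F$, takes $b_k=\|\bar x^k-x^k\|/\|e^k\|$. The method then has no parameter.
- **Rule B**, for the general case, takes a fixed $b_k=b\le2/\mu$. By (2.1), one may use $b=\|\tilde x-x^0\|/(\|F(\tilde x)\|+\|F(x^0)\|)$ with any $\tilde x\in S\setminus\{x^0\}$.

A *subproblem* is one attempt to solve (1.2) in Step 1, or one trial. It involves one linearized variational inequality, at most one projection, two values of $F$ and one value of $J$.

## 3. Main Results

Put $\rho_k=\|g^k\|/\mu$. Unless stated otherwise, $\omega$ is any modulus of $J$ on the compact set $S_{7\rho_0}$. We begin with the Newton step. Its local solvability under conditions like (2.1) is classical; see Bonnans [2].

**Lemma 3.1** *Let $r>0$ and $x\in S_r$. Let $\omega$ be a modulus of $J$ on $S_r$ with $\omega(r)\le\mu/8$. Then (1.2) is solvable, and every solution satisfies*

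$$\mu\|\bar x-x^*\|\le\|e(x,\bar x)\|\le4r\omega(r).\tag{3.1}$$

**Proof.** The linearized problem on the compact convex set $S_r$ has a solution $v$. Since $x^*\in S$ is interior to the ball defining $S_r$, there is $\lambda\ge0$ with
$$g:=e(x,v)-\lambda(v-x^*)\in A(v),$$
and $\lambda=0$ unless $\|v-x^*\|=r$. Monotonicity gives $\langle g,v-x^*\rangle\ge0$, so $\|g\|\le\|e(x,v)\|$. By (2.1) and (2.3),
$$\mu\|v-x^*\|\le\|e(x,v)\|\le2r\omega(2r)\le4r\omega(r)\le\mu r/2.$$
Hence $v\in S_{r/2}$ and $\lambda=0$, so $v$ solves (1.2).

The same estimate applies to every solution of (1.2) in $S_r$. The solution set is convex, meets $S_{r/2}$ and avoids $S_r\setminus S_{r/2}$. It therefore lies in $S_{r/2}$. □

**Remark 3.1** Suppose that $J$ is $L$-Lipschitz near $x^*$. Then (2.2) and (3.1) give
$$f(\bar x)\le8L^2\|G^{-1}\|\,\|x-x^*\|^4$$
for all $x\in S$ near $x^*$. Under this standard sufficient condition for quadratic convergence, the exponent 3 of [12, Theorem 3.1] thus becomes 4. It cannot be raised further. For $S=[-\frac12,\frac12]$, $F(x)=x+x^2/2$ and $G=1$, we have $\bar x=x^2/(2+2x)$ and $f(\bar x)\sim x^4/8$ as $x\to0$. □

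The next three lemmas concern one run with an anchor $c\in S_{\rho_0}$. Put $d=\|c-x^*\|$. For an accepted trial, let
$$s=(u'-y)/\theta,\qquad\xi=t'e(\hat y,u'),\qquad z'=c-t'p'.$$
Steps T1–T3 then give

$$t'u'=tu+a(z+s),\qquad t'p'=tp-s+\xi,\qquad z'=z+s-\xi,\qquad\|\xi\|\le\tfrac12\|s\|.\tag{3.2}$$

**Lemma 3.2** *Every state satisfies $\|z-x^*\|\le d$, $t\|p\|\le2d$ and $\|u-x^*\|\le2d$. The accepted trials satisfy $\sum\|s\|^2\le\frac43d^2$.*

**Proof.** Let
$$\Phi=\|z-x^*\|^2+2t\langle p,u-x^*\rangle.$$
Initially $\Phi=d^2$, and monotonicity gives $\Phi\ge\|z-x^*\|^2$ at every state.

For an accepted trial, put $w=t'p'-tp=\xi-s$. By (3.2),
$$u'-z=s-\frac ta(u'-u),\qquad u-z=s-\frac{t'}a(u'-u).$$
Consequently,
$$\begin{aligned}
\Phi'-\Phi&=\|w\|^2+2t'\langle p',u'-z\rangle-2t\langle p,u-z\rangle\\
&=\|w\|^2+2\langle w,s\rangle-\frac{2tt'}a\langle p'-p,u'-u\rangle\\
&\le\|\xi\|^2-\|s\|^2\le-\tfrac34\|s\|^2.
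\end{aligned}$$
The first inequality uses monotonicity when $t>0$. When $t=0$, the term involving $p'-p$ vanishes.

This proves the bounds on $z$, on $tp=c-z$ and on $\sum\|s\|^2$. Finally, $u'$ is a convex combination of $u$ and $z'+\xi$, and $\|\xi\|\le d/\sqrt3$. The bound on $u$ follows by induction. □

The following lemma shows that a rejection forces a later decrease of $\Phi$.

**Lemma 3.3** *Consider a trial on $[t,t']$, with $a$ and $\theta$ as in T1.*

*(a) If $a\,\omega(7d)\le\frac12$, the trial is accepted.*

*(b) Suppose that the trial is rejected and that both halves are then accepted, with vectors $s_1$ and $s_2$. Put $\eta=\theta\max\{\|s_1\|,\|s_2\|\}$. Then $a\,\omega(4\eta)>\frac12$.*

**Proof.** Lemma 3.2 gives $\|y-x^*\|\le2d$, so $\hat y\in S_{2d}$. Also $\|v-\hat y\|\le\|v-y\|$ for all $v\in S$.

The point $u'$ is a zero of the operator
$$v\mapsto a\big(F(\hat y)+J(\hat y)(v-\hat y)+N_S(v)-(1-\theta)p\big)+v-y,$$
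which is strongly monotone with modulus 1. Hence, for $v\in S$ and $q\in A(v)$,

$$\|u'-v\|\le\|a(q-(1-\theta)p)+v-y\|+a\|e(\hat y,v)\|.\tag{3.3}$$

(a) Take $v=x^*$ and $q=0$. Since $a(1-\theta)\|p\|=\theta t\|p\|\le2d$, we get $\|u'-x^*\|\le2d+2d+d=5d$. Thus $\|u'-\hat y\|\le7d$, and (2.3) gives
$$a\|e(\hat y,u')\|\le a\,\omega(7d)\|u'-y\|\le\tfrac12\|u'-y\|.$$

(b) Let $(t',u_2,p_2)$ be the state after both halves, and let $\xi_1,\xi_2$ be the corresponding vectors $\xi$. Applying (3.2) twice gives
$$u_2-y=\tfrac\theta2(2s_1-\xi_1+s_2),\qquad a(p_2-(1-\theta)p)+u_2-y=\theta\big(\tfrac12\xi_1+\xi_2-\tfrac12s_2\big).$$
These vectors have norms at most $\frac74\eta$ and $\frac54\eta$, respectively.

Suppose that $a\,\omega(4\eta)\le\frac12$. Then (3.3) with $(v,q)=(u_2,p_2)$ gives $\|u'-u_2\|\le\frac54\eta+\frac78\eta$. Hence $\|u'-y\|\le4\eta$. Since $\eta\le2d/\sqrt3$, we have $u'\in S_{7d}$. Now (2.3) gives
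$$a\|e(\hat y,u')\|\le a\,\omega(4\eta)\|u'-y\|\le\tfrac12\|u'-y\|,$$
which contradicts the rejection. □

**Lemma 3.4** *Let $B=2^mb$ with an integer $m\ge0$, and let $T\ge1$ satisfy $B\,\omega(dT^{-3/2})\le T$. Then the run reaches $t=B$, with $\|p\|\le2d/B$, in at most $m+1+68T$ trials.*

**Proof.** By Lemma 3.3(a), the subdivision has finite depth, so the run reaches $t=B$. Lemma 3.2 gives the bound on $p$. The number of trials is $m+1$ plus twice the number of rejections. If $d=0$ there are no rejections, so assume $d>0$.

Every interval tried has the form $[(i-1)a,ia]$ with $a=2^{-\ell}B$. We call $\ell$ its level and note that $\theta=1/i$. Let $\ell_0$ be the least integer with $2^{\ell_0}\ge2T$. Fewer than $4T$ intervals have level below $\ell_0$.

Call a rejected interval *terminal* if both its halves are accepted. Let $n_j$ be the number of terminal intervals of level $\ell_0+j$, for $j\ge0$. For such an interval, Lemma 3.3(b) gives
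$$\omega(4\eta)>\frac1{2a}\ge\frac{2^jT}B\ge2^j\omega(dT^{-3/2})\ge\omega(2^jdT^{-3/2}).$$
Therefore
$$\max\{\|s_1\|,\|s_2\|\}=i\eta>\tfrac14\,i\,2^jdT^{-3/2}.$$
The $n_j$ intervals have distinct indices $i$, so $\sum i^2\ge n_j^3/3$. Their halves are distinct accepted trials, and Lemma 3.2 yields
$$\frac{n_j^3}3\cdot\frac{4^jd^2}{16T^3}\le\frac43d^2,\qquad\text{that is,}\qquad n_j\le4T\,4^{-j/3}.$$

Every rejected interval contains a terminal one. A terminal interval of level $\ell_0+j$ lies in exactly $j+1$ dyadic intervals of level at least $\ell_0$. The number of rejections is thus at most
$$4T+4T\sum_{j\ge0}(j+1)4^{-j/3}<34T.\qquad\square$$

We next record the properties of (1.3). The function $\tau\mapsto\omega(\rho(1+\tau)^{-3/2})-\mu\tau$ is continuous and strictly decreasing. It is positive at zero and tends to $-\infty$. Hence $\tau(\rho)$ is well defined, and it is nondecreasing in $\rho$.

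**Lemma 3.5** *Let $\tau=\tau(\rho)$ and $0<q<1$. Then*

$$\tau(q\rho)\ge q\tau,\qquad\omega(\rho)\le\mu\tau(1+\tau)^{3/2},\tag{3.4}$$

$$\frac{\log(1/q)}{\log(1+1/(q\tau))}\le K(q\rho,\rho)\le\frac{\log(1/q)}{\log(1+1/\tau)}.\tag{3.5}$$

*Moreover, $\tau\le3K(\rho/2,\rho)$. If $0<\rho'\le\rho\min\{\frac12,4\omega(\rho)/\mu\}$, then $1+\tau\le100K(\rho',\rho)$.*

**Proof.** We have
$$\omega\big(q\rho(1+q\tau)^{-3/2}\big)\ge q\,\omega\big(\rho(1+\tau)^{-3/2}\big)=\mu q\tau,$$
which gives the first part of (3.4). The second follows from $\omega(\lambda t)\le\lambda\omega(t)$ with $\lambda=(1+\tau)^{3/2}$. Since $\tau(\cdot)$ lies between $q\tau$ and $\tau$ on $[q\rho,\rho]$, we obtain (3.5).

Taking $q=\frac12$ gives $K(\rho/2,\rho)\ge\frac12\tau\log2$. This proves $\tau\le3K(\rho/2,\rho)$, and also the last assertion when $\tau\ge1/32$.

If $\tau<1/32$, put $q=8\tau<\frac14$. Then $\rho'\le q\rho$ by (3.4), and $1+1/(q\tau)=1+8q^{-2}\le q^{-4}$. Hence $K(\rho',\rho)\ge\frac14$, which completes the proof. □

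Suppose now that $b\le2/\mu$ and $d\le\rho$. Choose $m$ with $4/\mu\le2^mb<8/\mu$, and put $T=8(1+\tau(\rho))$. Then $2^mb\,\omega(dT^{-3/2})\le8\tau(\rho)\le T$. By Lemma 3.4, the run produces

$$\|p\|\le\tfrac12\mu\rho\quad\text{within }m+545(1+\tau(\rho))\text{ trials.}\tag{3.6}$$

Our first theorem gives global and fast local convergence with no knowledge of $\mu$ and no condition on $G$.

**Theorem 3.1** *Use Rule A if $F$ is strongly monotone with modulus $\mu$, or Rule B under the standing assumptions. Then ANEW is well defined, and*

$$\|x^k-x^*\|\le\rho_k,\qquad\rho_{k+1}\le\rho_k\min\Big\{\frac12,\frac{4\omega(\rho_k)}\mu\Big\}.\tag{3.7}$$

*Step 3 is executed only when $\omega(\rho_k)>\mu/8$. Unless the method stops at $x^*$, it takes full Newton steps from some iteration on and converges Q-superlinearly. If $J$ is $L$-Lipschitz near $x^*$, then for all large $k$ and every $G$,*

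$$\|x^{k+1}-x^*\|\le\frac{4L}\mu\|x^k-x^*\|^2,\qquad f(x^{k+1})\le8L^2\|G^{-1}\|\,\|x^k-x^*\|^4.$$

**Proof.** By construction $g^k\in A(x^k)$ and $\rho_{k+1}\le\rho_k/2$. Hence (2.1) gives $x^k\in S_{\rho_k}\subset S_{\rho_0}$.

Under Rule A, the linearized operator at $x^k$ is strongly monotone. It contains $g^k$ at $x^k$ and $0$ at $\bar x^k$, so $\|\bar x^k-x^k\|\le\rho_k$. In Step 3 we have $\|e^k\|>\mu\rho_k/2$. Together with (2.3), this gives

$$1/\omega(\rho_k)\le b_k<2/\mu.\tag{3.8}$$

Under either rule, (3.6) with $\rho=\rho_k$ now shows that Step 3 terminates.

If $\omega(\rho_k)\le\mu/8$, Lemma 3.1 gives $\|e^k\|\le4\rho_k\omega(\rho_k)\le\frac12\|g^k\|$, so Step 2 succeeds. This proves (3.7) and the assertion on Step 3.

The method does not depend on $\omega$, so we may choose a modulus with $\omega(0+)=0$. Since $\rho_k\to0$, Step 2 then succeeds for all large $k$. The rates follow from (2.2) and Lemma 3.1 with $r\downarrow\|x^k-x^*\|$. In the Lipschitz case we use $\omega(t)=Lt$ on a small ball. □

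The next theorem is the main upper bound.

**Theorem 3.2** *Let $\|x^0-x^*\|\le D$ and $0<\varepsilon\le D/2$. Let $\omega$ be any modulus of $J$ on $S_{7\rho_0}$.*

*(a) Suppose that $F$ is strongly monotone with modulus $\mu$. Then ANEW with Rule A reaches $\rho_k\le\varepsilon$ after at most*
$$C\,(1+K(\varepsilon,D))$$
*subproblems. At that point $\|x^k-x^*\|\le\varepsilon$, and $f(x^k)\le\frac12\|G^{-1}\|\mu^2\varepsilon^2$ for every $G$.*

*(b) Suppose only that $F$ is monotone and satisfies (2.1). Let $0<\bar\rho\le D$ satisfy $\omega(\bar\rho)\le\mu/8$. With Rule B, the same conclusion holds after adding*
$$C\log\frac8{b\mu}\,\Big(1+\log\max\Big\{1,\frac{\rho_0}{\bar\rho}\Big\}\Big)$$
*to the number of subproblems.*

**Proof.** Write $K=K(\varepsilon,D)$. By Lemma 3.5, $\tau(D)\le3K$.

If Step 3 is executed at iteration $k$, define $m_k$ by $4/\mu\le2^{m_k}b_k<8/\mu$. Otherwise put $m_k=0$. Let $m^*$ be the value of $m_k$ at the first execution of Step 3, or zero if there is none.

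*Iterations with $\rho_k>D$.* These form an initial segment, of length $k_1$, say. Apply (3.6) to the persistent run with $\rho=D$. Within $m^*+545(1+\tau(D))$ trials in total, that run produces $\|p\|\le\mu D/2$. If this happens while $\rho_k>D$, it ends both the current iteration and the segment. Since the two runs alternate, the segment costs at most
$$2k_1+2m^*+1090(1+\tau(D))$$
subproblems.

*Iterations with $\varepsilon<\rho_k\le D$.* Apply (3.6) to the fresh run with $\rho=\rho_k$. Iteration $k$ costs at most $1+2m_k+1090(1+\tau(\rho_k))$ subproblems. For all these iterations but the last, the intervals $[\rho_{k+1},\rho_k]$ lie in $[\varepsilon,D]$ and have disjoint interiors. By (3.7) and Lemma 3.5,

$$\sum_{\varepsilon<\rho_k\le D}(1+\tau(\rho_k))\le100K+1+\tau(D)\le103K+1.\tag{3.9}$$

The total number of subproblems is therefore at most

$$C\Big(1+K+k_1+m^*+\sum_{\varepsilon<\rho_k\le D}m_k\Big).\tag{3.10}$$

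(a) In Step 3, (3.8) and (3.4) give
$$2^{m_k}<8\omega(\rho_k)/\mu\le8(1+\tau(\rho_k))^{5/2}.$$
Thus $m_k\le C(1+\tau(\rho_k))$, and (3.9) bounds the sum in (3.10).

To bound $k_1$ and $m^*$, put $\kappa=\omega(D)/\mu$. The linearized operator at $x^0$ contains $-e(x^0,x^*)$ at $x^*$, so $\|\bar x^0-x^*\|\le\kappa D$. Hence $\|\bar x^0-x^0\|\le(1+\kappa)D$, and (2.3) gives
$$\|e^0\|\le\mu(1+\kappa)^3D.$$
Whether Step 2 succeeds or fails at $k=0$, we have $\|g^1\|\le\|e^0\|$. If it fails, we also have $\|g^0\|<2\|e^0\|$.

It follows that $k_1\le2+3\log_2(1+\kappa)$, and that $\rho_k\le2(1+\kappa)^3D$ at every execution of Step 3. The latter bound gives $2^{m^*}\le16(1+\kappa)^4$. Finally, $1+\kappa\le(1+\tau(D))^{5/2}$ by (3.4). Thus $k_1+m^*\le C(1+K)$, which proves the count. The accuracy statements follow from (2.1) and (2.2).

(b) Each $m_k$ is at most $\log_2(8/(b\mu))$. Both $k_1$ and the number of executions of Step 3 are bounded by the number of indices with $\rho_k>\bar\rho$. This number is at most $1+\log_2\max\{1,\rho_0/\bar\rho\}$. Substitution in (3.10) finishes the proof. □

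We now show that the bound in (a) is optimal for every modulus. An *evaluation* returns $F(x)$ and $J(x)$ at a point $x$. A deterministic method may choose each point, and its output, as an arbitrary function of the earlier answers. It may also know $\mu,\omega,D$ and $\varepsilon$.

**Theorem 3.3** *Let $\omega$ be a modulus, let $\mu>0$, and let $0<\varepsilon\le D/9$. Consider all problems with $S=\Re^n$, $n$ arbitrary, in which $F$ is continuously differentiable and strongly monotone with modulus $\mu$, $J$ has modulus $\omega$, and $\|x^*\|\le D$. If a deterministic method finds a point within $\varepsilon$ of $x^*$ with at most $Q$ evaluations on every such problem, then*
$$Q\ge\tfrac17\,(1+K(\varepsilon,D)).$$

**Proof.** *Choice of scales.* Put $r_0=D$ and
$$\tau_i=\tau(r_i),\qquad\gamma_i=\frac{\tau_i}{1+\tau_i},\qquad r_{i+1}=\gamma_i^3r_i.$$
Then $\gamma_i\le\gamma_0<1$, so $r_i\downarrow0$. By (3.5), $K(r_{i+1},r_i)\le3$. By (3.4),
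$$\gamma_{i+1}^{-1}\le1+\gamma_i^{-3}/\tau_i\le\gamma_i^{-4}.$$

Define
$$\zeta_i=\frac{r_i}{\sqrt{1+\tau_i}},\qquad\delta_i=\frac{\zeta_i}{1+\tau_i},\qquad\psi_i(t)=\int_0^t\min\Big\{1,\frac{\max\{\sigma,0\}}{\delta_i}\Big\}\,d\sigma.$$
Then $\omega(\delta_i)=\mu\tau_i$, and
$$\psi_i(\zeta_i)=\zeta_i-\delta_i/2=\zeta_i(1+\gamma_i)/2\ge\zeta_i\sqrt{\gamma_i}.$$
Consequently,

$$\beta_i:=\frac{(1+\tau_{i+1})\zeta_{i+1}}{\psi_i(\zeta_i)}\le\gamma_i^{5/2}\sqrt{(1+\tau_i)(1+\tau_{i+1})}\le\sqrt{\tau_i\tau_{i+1}}\le\tau_i.\tag{3.11}$$

*The problems.* Choose $M\ge Q$ with $r_{M+1}\le r_Q/2$. Write $x=(x_0,\dots,x_M)$ with blocks $x_i\in\Re^{Q+2}$. For unit vectors $v_i\in\Re^{Q+2}$, define
$$\begin{aligned}
F_0(x)&=\mu(1+\tau_0)(x_0-\zeta_0v_0),\\
F_{i+1}(x)&=\mu(1+\tau_{i+1})x_{i+1}-\mu\beta_i\,\psi_i(\langle v_i,x_i\rangle)\,v_{i+1}\qquad(0\le i<M).
\end{aligned}$$

Each $\psi_i$ is continuously differentiable and 1-Lipschitz. With $h=x-x'$, (3.11) gives
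$$\langle F(x)-F(x'),h\rangle\ge\mu\sum_{i\le M}(1+\tau_i)\|h_i\|^2-\mu\sum_{i<M}\sqrt{\tau_i\tau_{i+1}}\,\|h_i\|\|h_{i+1}\|\ge\mu\|h\|^2.$$

The matrix $J(x)-J(x')$ has nonzero blocks only on the first subdiagonal, so its norm is the largest block norm. Each block has norm at most
$$\mu\beta_i\min\{1,\|h\|/\delta_i\}\le\omega(\delta_i)\min\{1,\|h\|/\delta_i\}\le\omega(\|h\|).$$

By the choice of $\beta_i$, the solution is $x^*=(\zeta_0v_0,\dots,\zeta_Mv_M)$. Since $\zeta_i^2=(1-\gamma_i)r_i^2$, we have
$$\zeta_i^2\le r_i^2-r_{i+1}^2\le6\zeta_i^2.$$
Summation gives

$$\|x^*\|\le D,\qquad\sum_{i=Q}^M\zeta_i^2\ge r_Q^2/8.\tag{3.12}$$

Thus every choice of the $v_i$ gives an admissible problem.

*Choice of the vectors.* We may assume that the method evaluates at exactly $Q$ points $y^1,\dots,y^Q$ and then outputs $y^{Q+1}$.

After receiving $y^j$ with $j\le Q$, choose $v_{j-1}$ orthogonal to the $(j-1)$st blocks of $y^1,\dots,y^j$. Answer as if the terms containing $\psi_i$ with $i\ge j-1$ were absent. This answer uses only $v_0,\dots,v_{j-1}$. At the end, choose each $v_i$ with $i\ge Q$ orthogonal to the $i$th blocks of $y^1,\dots,y^{Q+1}$. The block dimension permits all these choices.

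Now $\langle v_i,y_i^j\rangle=0$ whenever $i\ge j-1$. Since $\psi_i(0)=\psi_i'(0)=0$, all answers are correct for the resulting $F$. By (3.12), $\|y^{Q+1}-x^*\|>r_Q/3$. Hence $r_Q<3\varepsilon$, and
$$K(3\varepsilon,D)\le K(r_Q,D)\le3Q.$$
As $\tau(\cdot)$ is nondecreasing and $9\varepsilon\le D$,
$$K(\varepsilon,3\varepsilon)\le K(3\varepsilon,9\varepsilon)\le K(3\varepsilon,D).$$
Therefore $0<K(\varepsilon,D)\le6Q$. In particular $Q\ge1$, and the assertion follows. □

Each subproblem of ANEW uses at most two evaluations. Theorems 3.2(a) and 3.3 therefore match up to an absolute factor. The Hölder case reads as follows.

**Corollary 3.1** *Let $\omega(t)=Lt^\nu$ with $0<\nu\le1$, and suppose that $LD^\nu\ge\mu\ge16L\varepsilon^\nu$. For strongly monotone problems in unrestricted dimension, the deterministic worst-case number of evaluations is, up to absolute factors,*
$$\frac1\nu\left\{\Big(\frac{LD^\nu}\mu\Big)^{2/(2+3\nu)}+\log\log\frac\mu{L\varepsilon^\nu}\right\}.$$
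*ANEW with Rule A attains this without knowing $L,\nu,\mu$ or $D$.*

**Proof.** The hypotheses imply $\varepsilon\le D/16$, so both theorems apply. Here $L\rho^\nu/\mu=\tau(1+\tau)^{3\nu/2}$. Thus $\nu\,d\rho/\rho\asymp d\tau/\tau$, and
$$\nu K(\varepsilon,D)\asymp\int_{\tau(\varepsilon)}^{\tau(D)}\frac{d\tau}{\tau\log(1+1/\tau)}.$$
The integrand is $\asymp1$ for $\tau\ge\frac14$ and $\asymp1/(\tau\log(1/\tau))$ for $\tau\le\frac14$. The endpoints satisfy
$$\tfrac12\le\tau(D)\asymp(LD^\nu/\mu)^{2/(2+3\nu)},\qquad\tfrac1{16}\ge\tau(\varepsilon)\asymp L\varepsilon^\nu/\mu.$$
Integrating on each side of $\frac14$ gives the result. □

**Remark 3.2** The theorems also cover Jacobians that are not Hölder continuous. If $\omega(t)=L$ for $t>0$, then
$$K=\frac{\log(D/\varepsilon)}{\log(1+\mu/L)}.$$
If $\omega(t)=\mu/\log(1/t)$ for small $t$, then $\tau(\rho)\sim1/\log(1/\rho)$ as $\rho\to0$. In that case $K\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. □

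## 4. Concluding Remarks

For continuously differentiable strongly monotone problems on a general closed convex set, ANEW keeps the global convergence and the eventual full Newton steps established in [12], and it needs no estimate of $\mu$. Its number of linearized subproblems is optimal, up to an absolute factor, for every modulus of continuity of the Jacobian and every accuracy $\varepsilon\le D/9$.

The results have several limits. Subproblems are solved exactly, and their arithmetic cost is not counted. The constants in the upper bound are large, and we have made no numerical tests. The method decreases the residual $\|g^k\|$, which bounds the gap function, but the gap function itself need not decrease at every step. The lower bound concerns deterministic methods in high dimension. We do not know whether the additive term in Theorem 3.2(b) is necessary for a method that is given no problem constants.

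## References

[1] Y. Arjevani, O. Shamir and R. Shiff: Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, **178** (2019), 327–360.

[2] J.F. Bonnans: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, **29** (1994), 161–186.

[3] J. Diakonikolas: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In *Conference on Learning Theory* (2020).

[4] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[5] M. Fukushima: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, **53** (1992), 99–110.

[6] B. Halpern: Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, **73** (1967), 957–961.

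[7] R. Jiang and A. Mokhtari: Generalized optimistic methods for convex-concave saddle point problems. arXiv:2202.09674 (2022).

[8] R. Jiang and T. Yoon: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026).

[9] R.D.C. Monteiro and B.F. Svaiter: Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization*, **22** (2012), 914–935.

[10] P. Ostroukhov, R. Kamalov, P. Dvurechensky and A. Gasnikov: Tensor methods for strongly convex strongly concave saddle point problems and strongly monotone variational inequalities. arXiv:2012.15595 (2020).

[11] M.V. Solodov and B.F. Svaiter: A new proximal-based globalization strategy for the Josephy–Newton method for variational inequalities. *Optimization Methods and Software*, **17** (2002), 965–983.

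[12] K. Taji: A note on globally convergent Newton method for strongly monotone variational inequalities. *Journal of the Operations Research Society of Japan*, **51** (2008), 310–316.

[13] K. Taji, M. Fukushima and T. Ibaraki: A globally convergent Newton method for solving strongly monotone variational inequalities. *Mathematical Programming*, **58** (1993), 369–383.

[14] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026).

[15] H. Zhang, W. Wu, C. Zhang, C. Zheng, Y. Li, C. Fang, H. Li and Z. Lin: Colombo: a frontier-to-frontier autoresearch system for oracle-based optimization. arXiv:2611.23080 (2026).

[16] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang: Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557 (2026).
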